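\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,enumitem,natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\Z}{\mathbb Z_{\ge0}}
\newcommand{\one}{\mathbf 1}

\title{\LARGE\bf Threshold Protection of Parallel Server Systems: Counterexamples for Three or More Servers and Short Proofs in Special Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a parallel server system, an instruction to join the shortest queue may be corrupted at random unless the operator pays to protect it. The main theorem of Xie, Wang and Jin on this model asserts that some optimal protecting policy is non-increasing in the shortest queue length and non-decreasing in every other queue length. We show that no proof at full strength exists, because the assertion is false for every number of servers $n\ge3$. We then give short proofs of it in three special cases: two servers with uniform faulty routing; two servers with fault probability one; and any number of servers in sufficiently light traffic, with the normalized protection cost fixed outside a closed countable set. For two servers we also prove it for all parameters in a variant where the operator chooses the routing instruction. The original two-server problem, with non-uniform faulty routing and fault probability below one, is not settled in general.
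\end{abstract}

\section{Introduction}

Roads, production lines and computer clusters often balance their load by directing each arrival to the shortest of several queues. If the instruction is lost, the job may end up elsewhere. An operator who can secure the instruction at a cost has to decide in which states the expense is worthwhile.

\citet{xie} formulated this decision as a discounted Markov decision process. Their Theorem~2, which we take as the main theorem of that paper, says that the optimal policy is a monotone threshold policy. That is, protection remains optimal when the shortest queue gets shorter or any other queue gets longer. Looking for a simpler proof leads to two questions:
\begin{enumerate}[label=(\roman*)]
\item \emph{Does the theorem hold in the stated generality?}
\item \emph{Under which assumptions does it have a short and complete proof?}
\end{enumerate}

The answer to the first question is no. Suppose that one queue is very long and attracts most of the misrouted jobs. Protection then buys a job admission to the short queues. This is worth more when there are two short queues than when there is one, since the admitted job obstructs fewer later arrivals. Lengthening the second queue can therefore switch protection \emph{off}. For the second question we obtain the sufficient conditions listed below.

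Our arguments draw on two lines of work. The first proves structural properties by value iteration. The closest precedent is \citet{hajek84}, who obtained switching curves for two stations; \citet{xu} treat two stations with costly transfers of jobs. Our two-server proof uses Hajek's inequalities, written in the multimodular form of \citet{hajek85} and checked one event at a time as in \citet{koole}. The step specific to the present model is a comparison between a state and its mirror image. The second line uses the explicit value function of independent $M/M/1$ queues to study state-dependent routing \citep{krishnan}. We use it to bound the optimal value. Uniformization, comparison with sub- and supersolutions \citep{puterman}, and the conversion of holding cost into idle time are standard. We know of no earlier counterexample to the theorem.

\textbf{The contributions} are as follows.
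\begin{itemize}
\item \textbf{Refutation:} For every $n\ge3$, all arrival, service and discount rates, and every fault probability below one, there are faulty-routing probabilities and an interval of protection costs for which no optimal policy is monotone (Theorem~\ref{thm:false}).
\item \textbf{Light traffic:} For every $n$, the optimal policy is monotone if the normalized protection cost is far enough from an explicit closed countable set. The required distance is proportional to the arrival rate (Theorem~\ref{thm:light}). This result and the refutation follow from one identity.
\item \textbf{Two servers:} A monotone optimal policy exists if faulty routing is uniform, if the fault probability is one, or if the operator may choose the instruction (Theorem~\ref{thm:two}).
\end{itemize}

Section~\ref{sec:model} recalls the model and the assertion. Section~\ref{sec:main} states and proves the results, with one induction placed in the appendix. Section~\ref{sec:end} lists what is left open. We do not examine the stability criteria or the security game of \citet{xie}, and we use none of that paper's results.

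\section{Parallel servers and the protection problem}\label{sec:model}

\subsection{Queues and routing}
There are $n$ exponential servers of rate $\mu>0$, each with its own queue, and a Poisson arrival stream of rate $\lambda>0$. The state $X(t)\in\Z^n$ lists the numbers of jobs at the servers. Let $e_i$ be the $i$th unit vector, let $x_{\min}=\min_ix_i$, and let
\[
\mathscr X_m=\{x\in\Z^n: x_m=x_{\min}\}.
\]
An arrival in state $x$ is instructed to join queue $i$ with probability $q_i(x)$. The distribution $q(x)$ is supported on the set of shortest queues and depends only on that set. It need not be uniform. We abbreviate $\sum_iq_i(x)f(x+e_i)$ to $f(x+e_{\min})$.

\subsection{Reliability failures and protection}
An unprotected job suffers a fault with probability $a\in(0,1]$, and in that case joins queue $i$ with probability $p_i$, where $\sum_ip_i=1$. Every other job follows its instruction. A policy $b:\Z^n\to[0,1]$ gives the probability of protection in each state. With protection cost rate $c_b>0$ and discount rate $\gamma>0$, its cost is
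\[
J_b(x)=\mathbb E_x\int_0^\infty e^{-\gamma t}\big(\|X(t)\|_1+c_b\,b(X(t))\big)\,dt .
\]
A policy is \emph{optimal} if it minimizes $J_b(x)$ for every $x$. Throughout, we write
\[
\nu=(1-a)\lambda,\qquad \theta=\frac{\gamma c_b}{a\lambda},\qquad \Lambda=\gamma+\lambda+n\mu ,
\]
and call $\theta$ the normalized protection cost.

\begin{defn}[Monotone policy]
A policy is \emph{monotone} if, for every $m$, its restriction to $\mathscr X_m$ is non-increasing in $x_m$ and non-decreasing in each $x_i$ with $i\ne m$.
\end{defn}

\noindent\textbf{The assertion} \citep[Theorem~2]{xie}\textbf{.} For all parameters there is an optimal policy $b^*$ with values in $\{0,1\}$ such that
\begin{enumerate}[label=(\roman*)]
\item for some real functions $g_1,\dots,g_n$, we have $b^*=\one\{g_m>0\text{ for all }m\}$ on $\Z^n$ and $b^*=\one\{g_m>0\}$ on $\mathscr X_m$;
\item $b^*$ is monotone.
\end{enumerate}

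We also consider the \emph{free-instruction variant}, in which the operator chooses both $b(x)$ and an arbitrary distribution $q(x)$ in each state. All statements concern the original model unless the variant is named.

\section{Structure of the optimal protection}\label{sec:main}

It is convenient to charge for idle servers instead of waiting jobs. This leads to the operators
\begin{align*}
S_if(x)&=f((x-e_i)^+)+\one\{x_i=0\},\\
\Delta f(x)&=\sum_ip_if(x+e_i)-f(x+e_{\min}),\\
Tf(x)&=\frac1\Lambda\Big[\mu\sum_iS_if(x)+\lambda f(x+e_{\min})+a\lambda\min\{\theta,\Delta f(x)\}\Big].
\end{align*}
Part (i) of the assertion is a consequence of standard dynamic programming.

\begin{prop}\label{prop:dp}
The HJB equation $H=TH$ has a unique bounded solution, and $H\ge0$. A policy $b$ is optimal if and only if $b=1$ wherever $\Delta H>\theta$ and $b=0$ wherever $\Delta H<\theta$. In particular, $b^*=\one\{\Delta H>\theta\}$ is optimal and satisfies part (i) with $g_m=\Delta H-\theta$.
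\end{prop}

The substance of the assertion is part (ii). For $\sigma\ge0$, let $r(\sigma)$ be the solution $r\in(0,1)$ of
\begin{equation}\label{eq:r}
\sigma=\frac\mu r-\frac\gamma{1-r}.
\end{equation}
The right side decreases strictly from $+\infty$ to $-\infty$, so $r(\sigma)$ is well defined and strictly decreasing.

\begin{thm}[Failure of monotonicity]\label{thm:false}
Let $n\ge3$ and $a<1$. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $p_1=p_2$ and $(1-p_1)\,r(\nu+a\lambda p_1)<\theta<(1-2p_1)\,r(\nu/2+a\lambda p_1)$;
\item $\displaystyle r(\nu)<\theta<r(\nu/2)-\frac{2\mu(p_1+p_2)}{(1-a)\gamma}$.
\end{enumerate}
Then, for all sufficiently large $L$, every optimal policy satisfies
\[
b(0,0,L,\dots,L)=1,\qquad b(0,L,L,\dots,L)=0 .
\]
These states lie in $\mathscr X_1$ and differ only in $x_2$, so no optimal policy is monotone.
\end{thm}

Since $r(\nu)<r(\nu/2)$, the interval in (b) is nonempty whenever $p_1+p_2$ is small. Moreover, the two smallest entries of $p$ sum to at most $2/n$. Hence, for fixed $\lambda,\mu,\gamma$, $a<1$ and $\theta\in(r(\nu),r(\nu/2))$, the assertion fails for \emph{every} $p$ once $n$ is large.

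\medskip
\noindent\textbf{Example.} Take
\begin{equation}\label{eq:ex}
\lambda=2,\qquad \mu=1,\qquad \gamma=a=\tfrac14,
\end{equation}
with $c_b=1$ and $0<p_1=p_2\le\frac1{10}$. Then $\nu=\frac32$ and $\theta=\frac12$. Equation \eqref{eq:r} gives $r(\frac32)=\frac12$ and $r(\frac{14}{15})=\frac58$. Since $\nu/2+a\lambda p_1\le\frac45<\frac{14}{15}$, we have
\[
(1-p_1)\,r(\nu+a\lambda p_1)<\tfrac12=\tfrac45\cdot\tfrac58<(1-2p_1)\,r(\nu/2+a\lambda p_1),
\]
which is (a). This covers three servers with $p=(0.1,0.1,0.8)$, and uniform $p$ for every $n\ge10$. These systems are not overloaded: $\lambda<n\mu$ and $a\lambda<\mu$.

\medskip
The next two results give conditions under which the assertion is true.

\begin{thm}[Light traffic]\label{thm:light}
For any $n$, $a$ and $p$, put $r_0=\mu/(\mu+\gamma)$ and
\[
\Delta_0(x)=r_0^{\,x_{\min}+1}-\sum_ip_i\,r_0^{\,x_i+1}.
\]
The closure $E$ of $\Delta_0(\Z^n)$ is countable. If $\operatorname{dist}(\theta,E)>\lambda/\gamma$, then $\one\{\Delta_0>\theta\}$ is the unique optimal policy, and it is monotone.
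\end{thm}

The set $E$ does not depend on $\lambda$. If $\theta\notin E$ is held fixed, so that $c_b$ is proportional to $\lambda$, the condition holds for all small $\lambda$.

\begin{thm}[Two servers]\label{thm:two}
Let $n=2$.
\begin{enumerate}[label=(\roman*)]
\item For all parameters, the free-instruction variant has an optimal policy whose protection rule is deterministic and monotone. This policy protects only when $x_1\ne x_2$, and it sends every protected job to the shorter queue.
\item If $p_1=p_2$ or $a=1$, the same protection rule is optimal in the original model, and the assertion holds.
\end{enumerate}
\end{thm}

We prove the four statements in order.

\subsection{HJB equation and a test function}

\noindent\emph{Proof of Proposition~\ref{prop:dp}.}
Let $z(x)$ be the number of empty queues. Under any policy, $\|X(t)\|_1$ has drift $\lambda-n\mu+\mu z(X(t))$. Integration against $e^{-\gamma t}$ gives
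\[
\gamma J_b(x)=\|x\|_1+\frac{\lambda-n\mu}\gamma+H_b(x),\qquad
H_b(x):=\mathbb E_x\int_0^\infty e^{-\gamma t}(\mu z+a\lambda\theta b)(X(t))\,dt .
\]
It is therefore equivalent to minimize $H_b$, which is bounded and non-negative.

Define $T_b$ by replacing the minimum in $T$ with $b\theta+(1-b)\Delta f$. Conditioning on the first event of a Poisson clock of rate $\lambda+n\mu$ gives $H_b=T_bH_b$. Both $T_b$ and $T=\min_bT_b$ preserve order, and adding a constant $k$ to $f$ adds $(1-\gamma/\Lambda)k$ to its image. They are thus contractions in the supremum norm. Let $H$ be the fixed point of $T$. By iteration, for bounded $f$,
\begin{equation}\label{eq:cmp}
Tf\le f\ \Longrightarrow\ H\le f,\qquad\qquad Tf\ge f\ \Longrightarrow\ H\ge f .
\end{equation}
Taking $f=0$ gives $H\ge0$, and taking $f=H_b$ gives $H\le H_b$. Finally, $H_b=H$ if and only if $T_bH=TH$, which is the stated condition on $b$.
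\hfill$\square$

\medskip
\noindent\textbf{Infinite queues.} Consider the compact space $K=\{0,1,\dots,\infty\}^n$, with $\infty\pm1=\infty$. If $f$ is continuous on $K$, so is $x\mapsto f(x+e_{\min})$. Indeed, the set of shortest queues is constant near any point with a finite coordinate, and at $(\infty,\dots,\infty)$ all the $f(x+e_i)$ have the same limit. Hence $T$ is also a contraction on $C(K)$. Its fixed point extends $H$, so $H$ and $\Delta H$ extend continuously to $K$.

On the face $F_k=\Z^k\times\{\infty\}^{n-k}$, the values of $Tf$ involve only values of $f$ on $F_k$. Thus \eqref{eq:cmp} holds on each face separately.

\medskip
\noindent\textbf{Test function.} For $r=r(\sigma)$, put
\[
u_i=r^{\,x_i+1}\quad(r^\infty=0),\qquad u_*=\max_iu_i,\qquad W_\sigma(x)=\frac1{1-r}\sum_iu_i .
\]
Then $W_\sigma(x+e_i)=W_\sigma(x)-u_i$ and $S_iW_\sigma(x)=W_\sigma(x)+u_i/r$. The second formula also holds at $x_i=0$, where $u_i/r=1$. With \eqref{eq:r}, we obtain
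\begin{equation}\label{eq:key}
\Lambda(TW_\sigma-W_\sigma)=\sigma\sum_iu_i-\lambda u_*+a\lambda\min\{\theta,\Delta W_\sigma\},
\qquad \Delta W_\sigma=u_*-\sum_ip_iu_i .
\end{equation}

\subsection{Failure of monotonicity}

\noindent\emph{Proof of Theorem~\ref{thm:false}.}
Let $o=(0,0,\infty,\dots,\infty)$. By continuity and Proposition~\ref{prop:dp}, it suffices to show that
\[
\Delta H(0,\infty,\dots,\infty)<\theta<\Delta H(o).
\]

\emph{One finite queue.} Take $\sigma=\nu+a\lambda p_1$. On $F_1$, either hypothesis gives
\[
\Delta W_\sigma=(1-p_1)u_1\le(1-p_1)r(\sigma)<\theta .
\]
By \eqref{eq:key}, $\Lambda(TW_\sigma-W_\sigma)=(\sigma-\lambda+a\lambda(1-p_1))u_1=0$. So $H=W_\sigma$ on $F_1$, and $\Delta H<\theta$ there.

\emph{Two finite queues.} Take $\sigma=\nu/2+a\lambda p_1$ in case (a), and $\sigma=\nu/2$ in case (b). Bounding the minimum in \eqref{eq:key} by its second entry gives, on $F_2$,
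\[
\Lambda(TW_\sigma-W_\sigma)\le\sum_{i=1}^2(\sigma-a\lambda p_i)u_i-\nu u_*
\le\nu\Big(\frac{u_1+u_2}2-u_*\Big)\le0 .
\]
By \eqref{eq:cmp} and \eqref{eq:r},
\begin{equation}\label{eq:upper}
\gamma H(o)\le\gamma W_\sigma(o)=2\mu-2\sigma r(\sigma).
\end{equation}
Suppose that $\delta:=\Delta H(o)\le\theta$, and put $v_i=H(o)-H(o+e_i)$. By the definition of $\Delta$, we have $H(o+e_{\min})=H(o)-p_1v_1-p_2v_2-\delta$. The HJB equation at $o$ thus reads $\gamma H(o)=2\mu-\nu\delta-\lambda(p_1v_1+p_2v_2)$. With \eqref{eq:upper}, this yields
\begin{equation}\label{eq:lower}
\nu\delta+\lambda(p_1v_1+p_2v_2)\ge2\sigma r(\sigma).
\end{equation}

In case (a), $T$ preserves symmetry in $(x_1,x_2)$ on $F_2$, since the tie-breaking rule has no effect on a symmetric function. Hence $v_1=v_2$ and $\delta=(1-2p_1)v_1$. The left side of \eqref{eq:lower} equals $2\sigma v_1$, so $\delta\ge(1-2p_1)r(\sigma)>\theta$.

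In case (b), $H\ge0$ and \eqref{eq:upper} give $v_i\le2\mu/\gamma$. Then \eqref{eq:lower} implies
\[
\delta\ge r(\nu/2)-\frac{2\mu(p_1+p_2)}{(1-a)\gamma}>\theta .
\]
Both cases contradict $\delta\le\theta$.
\hfill$\square$

\medskip
\noindent\textbf{A violation without ties.} Monotonicity can also fail between two states with a unique shortest queue. Take \eqref{eq:ex} with $p_1=p_2=0$ and $\theta=0.51$. Condition (a) holds because $r(\frac32)=\frac12$ and $r(\frac34)=\frac23$. Let $\delta=\Delta H(o)=H(o)-H(o+e_2)$ and $\delta'=\Delta H(o+e_2)$. In terms of the increasing function $\psi(t)=2t-\frac12\min\{\theta,t\}$, the HJB equations at $o$ and $o+e_2$ are
\[
\tfrac14H(o)=2-\psi(\delta),\qquad \tfrac14H(o+e_2)=1+\delta-\psi(\delta').
\]
By \eqref{eq:upper}, $\psi(\delta)\ge1$. As $\delta>\theta$, this gives $\delta\ge\frac12+\frac\theta4>\frac58$. Subtracting the two equations,
\[
\psi(\delta')=\psi(\delta)-1+\tfrac54\delta>\tfrac{25}{32}>0.765=\psi(\theta).
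\]
So $\delta'>\theta$. For large $L$, every optimal policy protects at $(0,1,L,\dots,L)$ and does not protect at $(0,L,L,\dots,L)$.

\medskip
\noindent\textbf{The gap in the earlier proof.} The induction in \citet[Appendix~A.2]{xie} concerns the value-iteration analogue $\Delta^k$ of $\Delta H$. For $x\in\mathscr X_m$ and $j\ne m$, it treats $\Delta^k(x+e_m+e_j)\ge\Delta^k(x+e_m)$ as an instance of the induction hypothesis. However, $x+e_m$ need not lie in $\mathscr X_m$. For $x=(0,0,L)$ with $L\ge1$, $m=1$ and $j=2$, the shortest queue at $x+e_m$ is queue $j$, and the hypothesis gives the reverse inequality.

\subsection{Light traffic}

\noindent\emph{Proof of Theorem~\ref{thm:light}.}
Take $\sigma=0$. Then $r(0)=r_0$ and $\Delta W_0=\Delta_0$. The set $E$ is the continuous image $\Delta W_0(K)$ of the countable compact space $K$, so it is countable.

Since $0\le\Delta W_0\le u_*\le1$, identity \eqref{eq:key} gives $-\lambda\le\Lambda(TW_0-W_0)\le0$. Applying \eqref{eq:cmp} to $W_0$ and to $W_0-\lambda/\gamma$, we get
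\[
0\le W_0-H\le\lambda/\gamma .
\]
Because $\Delta$ is a difference of two averages, $|\Delta H-\Delta_0|\le\lambda/\gamma$. By hypothesis, $\Delta H-\theta$ and $\Delta_0-\theta$ then have the same nonzero sign at every state. Proposition~\ref{prop:dp} identifies the unique optimal policy. It is monotone because, on $\mathscr X_m$,
\[
\Delta_0(x)=(1-p_m)\,r_0^{\,x_m+1}-\sum_{i\ne m}p_i\,r_0^{\,x_i+1}
\]
is non-increasing in $x_m$ and non-decreasing in the other coordinates.
\hfill$\square$

\subsection{Two servers}

\noindent\emph{Proof of Theorem~\ref{thm:two}(i).}
Label the queues so that $p_1\le p_2$. Put $\lambda_i=a\lambda p_i$, $c=\gamma c_b$ and $\tau=c/\lambda_2$. Write $f_i(x)=f(x+e_i)$, $Df=f_2-f_1$ and $\bar x=(x_2,x_1)$.

The proof of Proposition~\ref{prop:dp} applies to the variant, with $T$ replaced by the operator $\hat Tf=(\mu S_1f+\mu S_2f+Af)/\Lambda$, where
\begin{align}
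Af&=\min_{j=1,2}\ \min\{c+\lambda f_j,\ \nu f_j+\lambda_1f_1+\lambda_2f_2\}\nonumber\\
&=\nu\min\{f_1,f_2\}+\min\{\lambda_1f_1,\lambda_1f_2+c\}+\min\{\lambda_2f_2,\lambda_2f_1+c\}.\label{eq:A}
\end{align}
To check the second equality, note that both expressions equal $\lambda f_1+\min\{c,\lambda_2Df\}$ when $Df\ge0$, and $\lambda f_2+\min\{c,-\lambda_1Df\}$ when $Df\le0$.

Let $\hat H$ be the fixed point of $\hat T$. It is optimal to instruct the job to join a queue $j$ minimizing $\hat H(x+e_j)$, and to protect according to
\[
\hat b=\one\{\lambda_2D\hat H>c\ \text{ or }\ {-\lambda_1}D\hat H>c\}.
\]

Let $\mathcal C$ be the set of bounded functions on $\Z^2$ with the following properties:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $f(x+e_i)\ge f(x)-1$ for $i=1,2$;
\item $f(x)+f(x+e_1+e_2)\ge f(x+e_1)+f(x+e_2)$, and\\ $Df(x+e_1)\le Df(x)\le Df(x+e_2)$;
\item $0\le f(x)-f(\bar x)\le\tau(x_2-x_1)$ whenever $x_2\ge x_1$.
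\end{enumerate}
For $f\in\mathcal C$, property (C3) gives $0\le Df(k,k)\le\tau$. Property (C2) then gives
\begin{equation}\label{eq:sign}
Df\ge0\ \text{ on }\mathscr X_1,\qquad Df\le\tau\ \text{ on }\mathscr X_2 .
\end{equation}
Appendix~\ref{app} shows that $\hat T$ maps $\mathcal C$ into itself. Since $\mathcal C$ is closed and contains $0$, we have $\hat H\in\mathcal C$. By \eqref{eq:sign},
\[
\hat b=\one\{\lambda_2D\hat H>c\}\ \text{ on }\mathscr X_1,\qquad
\hat b=\one\{-\lambda_1D\hat H>c\}\ \text{ on }\mathscr X_2 .
\]
This rule is monotone by (C2). Again by \eqref{eq:sign}, $\lambda_2D\hat H>c$ forces $x_1<x_2$, and $-\lambda_1D\hat H>c$ forces $x_2<x_1$. The instruction is queue~1 in the first case and queue~2 in the second.
\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:two}(ii).}
If $p_1=p_2$, then $\hat H$ is symmetric, and \eqref{eq:sign} shows that any shortest queue is an optimal instruction. If $a=1$, the instruction matters only for protected jobs, and these go to the shorter queue. In both cases $T_{\hat b}\hat H=\hat T\hat H=\hat H$. Since $\hat T\le T\le T_{\hat b}$, it follows that $H=\hat H=H_{\hat b}$. Thus $\hat b$ is optimal in the original model, and the assertion holds with $g_m=\hat b-\frac12$.
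\hfill$\square$

\section{Concluding remarks}\label{sec:end}

An optimal protection decision always compares $\Delta H(x)$ with the normalized cost $\theta$. With three or more servers, the resulting policy need not be monotone, even if faulty routing is uniform and the system is not overloaded. The threshold theorem of \citet{xie} therefore needs additional assumptions, such as those of Theorem~\ref{thm:light} or Theorem~\ref{thm:two}(ii).

Outside the range of Theorem~\ref{thm:light}, we leave two questions undecided: 1) whether the original two-server model always has a monotone optimal policy when $a<1$ and $p_1\ne p_2$; and 2) whether monotonicity in the shortest queue alone survives for $n\ge3$.

\appendix
\section{Appendix: induction step for Theorem~\ref{thm:two}}\label{app}

Let $f\in\mathcal C$. The function $\hat Tf$ is a combination of $\frac12(S_1f+S_2f)$ and $Af/\lambda$ with positive weights whose sum is less than one. Since $\mathcal C$ is convex and contains $0$, it suffices to show that these two functions lie in $\mathcal C$. The first two steps are the classical argument of \citet{hajek84}, included for completeness.

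\medskip
\noindent\emph{Services preserve (C1) and (C2).}
These two properties are invariant under exchanging the queues, so consider $g=S_1f$. When $x_1\ge1$, the inequalities for $g$ at $x$ are those for $f$ at $x-e_1$. At $x=(0,l)$, we use
\[
g(0,l)=f(0,l)+1=g(1,l)+1 .
\]
This gives (C1), and it makes the first inequality of (C2) an equality. Next,
\[
Dg(0,l)=f(0,l+1)-f(0,l)+1\ge f(0,l+1)-f(1,l)=Dg(1,l)
\]
by (C1). Finally, adding the first inequality of (C2) to $Df(x+e_2)\ge Df(x)$ shows that $f$ is convex in $x_2$. Hence $Dg(0,l)$ is non-decreasing in $l$.

\medskip
\noindent\emph{Arrivals preserve (C1) and (C2).}
The three inequalities of (C2) say precisely that
\begin{equation}\label{eq:mm}
f(x+\xi)+f(x+\eta)\ge f(x)+f(x+\xi+\eta)
\end{equation}
for distinct $\xi,\eta\in\{-e_1,\ e_1-e_2,\ e_2\}$, whenever all four points lie in $\Z^2$. Put $\zeta=e_1-e_2$ and $\phi(x)=f(x+e_2)$. By \eqref{eq:A}, $Af/\lambda$ is a convex combination of functions of the form
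\[
g(x)=\min\{\phi(x)+k,\ \phi(x+\zeta)+k'\},
\]
with constants $k,k'$. Each such $g$ inherits (C1).

We check \eqref{eq:mm} for $g$. If the same entry attains the minimum at $x+\xi$ and at $x+\eta$, use that entry to bound both terms on the right. Otherwise, after exchanging $\xi$ and $\eta$ if necessary, the left side is
\[
\phi(x+\xi+\zeta)+\phi(x+\eta)+k+k' .
\]
If $\eta=\zeta$, this equals $[\phi(x+\zeta)+k']+[\phi(x+\xi+\eta)+k]$. If $\eta\ne\zeta$, two applications of \eqref{eq:mm} give
\[
\phi(x+\eta)-\phi(x)\ge\phi(x+\xi+\eta)-\phi(x+\xi)\ge\phi(x+\xi+\eta+\zeta)-\phi(x+\xi+\zeta),
\]
so the left side is at least $[\phi(x)+k]+[\phi(x+\xi+\eta+\zeta)+k']$. In both cases it is at least $g(x)+g(x+\xi+\eta)$.

\medskip
\noindent\emph{Both events preserve (C3).}
The property is trivial on the diagonal, so let $d=x_2-x_1\ge1$. Applying (C3) at $(x-e_1)^+$ and at $x-e_2$ gives
\[
0\le S_1f(x)-S_2f(\bar x)\le\tau(d+1),\qquad 0\le S_2f(x)-S_1f(\bar x)\le\tau(d-1).
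\]
Averaging proves (C3) for $\frac12(S_1f+S_2f)$.

For arrivals, write $s=f(x+e_1)$, $\ell=f(x+e_2)$, $\bar s=f(\bar x+e_2)$ and $\bar\ell=f(\bar x+e_1)$. By \eqref{eq:sign} and (C3),
\[
s\le\ell,\qquad \bar s\le\bar\ell+\tau,\qquad 0\le s-\bar s\le\tau(d-1),\qquad 0\le\ell-\bar\ell\le\tau(d+1).
\]
The first two inequalities reduce \eqref{eq:A} to
\begin{align*}
Af(x)&=\lambda s+\min\{\lambda_2(\ell-s),c\},\\
Af(\bar x)&=\nu\min\{\bar s,\bar\ell\}+\min\{\lambda_1\bar\ell,\lambda_1\bar s+c\}+\lambda_2\bar s .
\end{align*}
Since $\bar s\le s$, $\bar\ell\le\ell$ and $\lambda_1\le\lambda_2$,
\[
Af(\bar x)\le\lambda s+\min\{\lambda_1(\ell-s),c\}\le Af(x).
\]
For the other bound, insert $\bar s\ge s-\tau(d-1)$, $\bar\ell\ge\ell-\tau(d+1)$ and $\min\{\bar s,\bar\ell\}\ge\bar s-\tau\ge s-\tau d$. With $\lambda_2\tau=c$, we get
\begin{align*}
Af(\bar x)+\lambda\tau d&\ge\lambda s+c+\min\{\lambda_1(\ell-s-\tau),\ \lambda_1\tau+c\}\\
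&\ge\lambda s+c+\lambda_2\min\{\ell-s-\tau,\ 0\}=Af(x).
\end{align*}
Thus $Af/\lambda$ satisfies (C3), and $\hat Tf\in\mathcal C$.
\hfill$\square$

\end{document}
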